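# The Optimal Order of Arrival in Directed Diffusion Limited Aggregation and Digital Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many particles directed diffusion limited aggregation can deposit on a Cayley tree when the random trajectories are known in advance and only their order of release is chosen. For unbiased hopping on a tree of height $l$, with $m$ branches and one particle per site, the optimal average density is $1/m^2+l^{-2+o(1)}$. In random order the density tends to zero. When the two largest hopping probabilities satisfy $p_1>p_2$, the optimal number of particles is, for any fixed site capacity, asymptotic to $p_1^{-l}(\ln l)^{\log_2(p_1/p_2)}$ times a periodic function of $\log_2\ln l$. This function is not constant when the bias is strong enough. For every such bias the fluctuations are asymptotically Gaussian, with relative width of order $(l\ln l)^{-1/2}$. These results also give the least height of a digital search tree over all insertion orders of $n$ random keys. With unbiased digits and one key per node it is, with high probability, at most one more than the height of a perfectly balanced tree.

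## I. Introduction

Clusters grown by diffusion limited aggregation [1] are sparse because their tips intercept the particles that could have filled the interior. Two kinds of chance enter this screening: the paths that the particles follow, and the order in which they come. In this paper we separate the two in the directed model (DDLA) of Bradley and Strenski [2], as generalized by Majumdar [3].

The model lives on a Cayley tree with $m\ge2$ branches and $l$ levels, which has $V_l=(m^l-1)/(m-1)$ sites. A site is *full* when it holds $b\geq1$ particles. Each particle carries an *itinerary*, a path from the root to a leaf. The steps of all itineraries are independent and take branch $i$ with probability $p_i$, where $p_1\ge p_2\ge\dots\ge p_m>0$. Particles are released one at a time. Each follows its itinerary and stops at the first site that is a leaf or has a full daughter. The tree is *saturated* when the root is full, and $n_l$ denotes the number of particles at that moment.

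For unbiased hopping this process is well understood. Majumdar [3] observed that $n_l$ obeys the same recursion as the height of a digital search tree (DST) [4,5], and obtained the density $\langle n_l\rangle/V_l\approx m^{-\sqrt{2l/b}}$ by a traveling front argument. For $m=2$ and $b=1$, Janson and Thacker [6] proved the correspondence as an identity in distribution. Using the estimates of Drmota, Fuchs, Hwang and Neininger [7], they located $\log_2 n_l$ to within $O(l^{-1/2})$. In all this work the particles arrive in random order.

Suppose now that we may read the itineraries and choose the order of release. The order matters. For $m=2$, $b=1$ and $l=3$, the itineraries $11,12,21$ saturate the tree in this order, but not in the order $21,11,12$. We define

$$N_l=\min\{n:\text{ the first } n \text{ particles saturate the tree in every order of release}\},$$

so that $N_l\ge n_l$, and we call $\rho^*_l=\langle N_l\rangle/V_l$ the optimal density. Can a good order defeat the screening, and by how much? To our knowledge this has not been asked before, either for DDLA or for the DST. We prove the following, with $m$, $b$ and the $p_i$ fixed and $l\to\infty$.

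**(i) Unbiased hopping.** If all $p_i=1/m$, then $N_l/V_l$ converges in probability and in mean to a constant $\rho^*>0$. For $b=1$,

$$\rho_l^*=\frac1{m^2}+l^{-2+o(1)}, \tag{1}$$

and for every $b$,

$$b-64m^3\le\rho^*\le b. \tag{2}$$

Thus the unused room per site stays bounded however large the capacity is. More generally, $p_1^lN_l$ converges in probability and in mean to a positive constant whenever $p_1=p_2$.

**(ii) Biased hopping.** Let $p_1>p_2$ and $\gamma=\log_2(p_1/p_2)$. There are positive continuous functions $A$ and $B$ of period one, and a deterministic sequence $c_l$, such that

$$\langle N_l\rangle\sim c_l\sim p_1^{-l}\,(\ln l)^{\gamma}\,A(\log_2\ln l), \tag{3}$$

$$\frac{\sqrt{l\ln l}}{B(\log_2\ln l)}\left(\frac{N_l}{c_l}-1\right)\longrightarrow\mathcal N(0,1)\quad\text{in distribution}. \tag{4}$$

The function $A$ is not constant if $p_2/p_1$ is below a positive threshold that depends only on $m$ and $b$.

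Our first step reduces the optimization to a parking problem on a tree [8,9], with cars arriving at the leaves. Storing keys along random root-to-leaf paths is also the principle of the Path ORAM data structure [10]. For unbiased hopping with $b=1$, the parking recursion is the one studied by Collet, Eckmann, Glaser and Martin [11] and by Derrida and Retaux [12]. We deduce Eq. (1) from known theorems about it [11,13,14]. Those theorems require identically distributed leaves and do not cover biased hopping. The analysis of the biased case is the main part of the paper.

Section II gives the reduction and the basic tools. Sections III and IV prove (i) and (ii). Section V draws the consequences for digital search trees, and Section VI lists some open problems. The technical estimates needed in Section IV are derived in the Appendix.

## II. The Optimal Order and the Overflow Recursion

In a DST with node capacity $b$, a key follows its itinerary and stops at the first site that is not full. The correspondence of Refs. [3,6] holds for each individual sequence of itineraries, provided that time is reversed:

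*The sequence $w_1,\dots,w_n$ saturates the DDLA tree if and only if the DST built from $w_n,\dots,w_1$ has a full site at level $l$.*

For $l=1$ both statements say that $n\ge b$. For $l>1$, the DDLA subtrees of the root evolve separately until one of them saturates, and the next $b$ particles then fill the root. Saturation therefore means that $n\ge b$ and that some subtree is saturated by its share of $w_1,\dots,w_{n-b}$. In the DST, the keys $w_n,\dots,w_{n-b+1}$ fill the root, and each subtree receives the same share in reverse order. The statement follows by induction on $l$.

Give the leaves capacity $a$ and all other sites capacity $b$. A *placement* assigns each particle to a site on its itinerary without exceeding any capacity. We claim that some order of release avoids saturation if and only if there is a placement with $a=b-1$.

A DST with no full site at level $l$ is itself such a placement. Conversely, take a placement that minimizes the sum of the levels of the particles. Every proper ancestor of a used site is then full. If we insert the keys in order of increasing level, the DST reproduces this placement, and the reversed order avoids saturation.

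The same argument with $a=b$ characterizes the sets of keys that admit a DST with at most $l$ levels. We treat $a=b-1$ and $a=b$ together.

Let $Y_u$ be the number of itineraries that end at the leaf $u$. Define the *overflow* of each site by

$$X_u=(Y_u-a)^+\quad\text{at a leaf},\qquad X_v=\Big(\sum_{w\text{ daughter of }v}X_w-b\Big)^+\quad\text{elsewhere}, \tag{5}$$

where $x^+=\max(x,0)$. By induction from the leaves, any placement assigns at least $X_v$ of the particles passing through $v$ to sites strictly above $v$. Filling the sites greedily from the leaves upward attains all these bounds. Hence a placement exists exactly when the overflow of the root is zero. So $N_l$ is the first $n$ at which the root overflows. We use this as the definition of $N_l$ when $a=b$ as well.

**Poisson arrivals.** Let the particles be generated at the times of a Poisson process of rate one, and let $T_l$ be the time of the $N_l$-th. Put $r_i=p_i/p_1$. At time $\lambda p_1^{1-l}$ the $Y_u$ are independent Poisson variables, and the leaf $u=i_1\dots i_{l-1}$ has mean $\mu_u=\lambda r_{i_1}\cdots r_{i_{l-1}}$. We call $\lambda$ the *intensity*, write $X_l(\lambda)$ for the overflow of the root, and set $\phi_l(\lambda)=\langle X_l(\lambda)\rangle$. Since the overflow increases with the $Y_u$,

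$$P(T_l\le\lambda p_1^{1-l})=P(X_l(\lambda)>0). \tag{6}$$

Splitting time into $j$ equal intervals gives, for the same reason,

$$P(T_l>jt)\le P(T_l>t)^j. \tag{7}$$

Given $N_l$, the time $T_l$ is a sum of $N_l$ independent unit exponentials. Thus $\langle T_l\rangle=\langle N_l\rangle$, and $T_l/N_l-1$ is of order $N_l^{-1/2}$ in probability. This error is exponentially small in $l$ in all our applications, so it suffices to prove the limit laws for $T_l$. If $T_l/c_l\to1$ in probability, Eq. (7) gives uniform integrability, and hence $\langle N_l\rangle\sim c_l$.

**Adding one particle.** Let $F$ be the overflow of a finite tree, or a sum of overflows of disjoint finite trees. Let $D_uF$ be the change in $F$ when $Y_u$ is raised by one. It equals $1$ if every site from $u$ up to the root of its tree already receives at least its capacity, and $0$ otherwise. In particular, $D_uF$ is an increasing function of the counts $Y$.

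For $0\le t\le1$, let $Y^t$ be a copy of $Y$ that shares with it a Poisson part of means $t\mu_u$, the remaining parts being independent. Define

$$\Gamma_t[F]=\sum_u\mu_u\big\langle D_uF(Y)\,D_uF(Y^t)\big\rangle. \tag{8}$$

Differentiating $\langle F(Y)F(Y^t)\rangle$ in $t$, and $\langle F\rangle$ in $\lambda$, gives the standard identities [15]

$$\operatorname{Var}F=\int_0^1\Gamma_t[F]\,dt,\qquad \lambda\frac{d\langle F\rangle}{d\lambda}=\sum_u\mu_u\langle D_uF\rangle=\Gamma_1[F]. \tag{9}$$

Because $D_uF$ is increasing, $\Gamma_t[F]$ increases with $\lambda$, and $\langle F\rangle$ is a convex function of $\lambda$ that vanishes at $0$. Consequently, for every $\epsilon>0$,

$$0\le\Gamma_t[F]\le\Gamma_1[F]\le\epsilon^{-1}\langle F\rangle_{(1+\epsilon)\lambda}, \tag{10}$$

where the subscript indicates the intensity.

We need two more bounds. The first is

$$P(X_l(\lambda)>0)\le\lambda\phi_l'(\lambda)/l. \tag{11}$$

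For Poisson counts, $\sum_u\mu_u\langle D_uX_l\rangle$ is the mean number of particles whose removal lowers $X_l$. Suppose that $X_l>0$, and consider the connected set of overflowing sites that contains the root. It contains a path to a leaf, so its total capacity is at least $l-1$. Its leaves therefore carry at least $l$ particles, and removing any one of them lowers $X_l$. This proves Eq. (11).

The second bound concerns small intensities:

$$\langle(4m)^{X_d(\lambda)}\rangle\le1+2^{-d}\qquad\text{for }d\geq 1,\quad\lambda\le\lambda_0=1/(8m^2). \tag{12}$$

By monotonicity we may take all $\mu_u=\lambda_0$. Put $s=4m$ and $y_d=\langle s^{X_d}\rangle-1$. Then $y_1\le e^{s\lambda_0}-1\le1/m$. For integers $x\ge0$ we have $s^{(x-b)^+}-1\le(s^x-1)/s$. Hence, inductively, $y_{d+1}\le[(1+y_d)^m-1]/s\le y_d/2$, which proves Eq. (12).

## III. Unbiased Hopping on a Tree with $m$ Branches

**The limit exists.** Suppose that the largest hopping probability is shared by $k\ge2$ branches, and put $\beta=b/(k-1)$. Keeping only those branches in Eq. (5) gives, for $d\le l$,

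$$X_l-\beta\ge\sum_{j=1}^{k^{l-d}}\big(X_d^{(j)}-\beta\big), \tag{13}$$

where the $X_d^{(j)}$ are independent copies of $X_d(\lambda)$. If $\phi_d(\lambda)>\beta$ for some $d$, then $\phi_l(\lambda)\to\infty$, and $P(X_l>0)\to1$ by the law of large numbers. Define

$$\lambda_c=\sup\{\lambda:\phi_l(\lambda)\le\beta\text{ for all }l\}.$$

Eq. (12) and the bound $\phi_1\ge\lambda-a$ show that $\lambda_0\le\lambda_c\le a+\beta$. For $\lambda<\lambda_c$, convexity gives $\phi_l'(\lambda)\le\beta/(\lambda_c-\lambda)$, so $P(X_l>0)\to0$ by Eq. (11).

By Eqs. (6) and (7), $p_1^{l-1}N_l\to\lambda_c$ in probability and in mean. For the rest of this section the hopping is unbiased, so that $k=m$ and $\rho^*=\lambda_c(m-1)/m$.

**One particle per site.** Let $b=1$ and $a=0$. Then $X_l$ has the law of $\xi_{l-1}$ in the Derrida–Retaux recursion $\xi_{n+1}=(\xi_n^{(1)}+\dots+\xi_n^{(m)}-1)^+$, started from a Poisson variable of mean $\lambda$.

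We quote four results. They apply to any nonnegative integer variable $\xi_0$ that has all exponential moments and satisfies $P(\xi_0\ge2)>0$. Write $f=\inf_n m^{-n}\langle\xi_n\rangle$ and $\delta=\langle[(m-1)\xi_0-1]m^{\xi_0}\rangle$.

- **(a)** We have $f>0$ if and only if $\delta>0$ (Ref. [11]; Theorem A of Ref. [13]).
- **(b)** Fix the law of $\xi_0$ given $\xi_0>0$, and let $\pi=P(\xi_0>0)$ decrease to the value $\pi_c$ at which $\delta=0$. Then $f=\exp[-(\pi-\pi_c)^{-1/2+o(1)}]$ (Ref. [13], Theorem 1.1).
- **(c)** There is $c>0$, depending only on $m$, such that $0<\delta<c$ implies $\langle\xi_n\rangle\le3$ for all $n\le c\,[P(\xi_0=0)/\delta]^{1/2}$ (Ref. [13], Lemma 2.4 and Proposition 3.1).
- **(d)** If $\delta=0$, then $\langle\xi_n\rangle=O(n^{-2})$ (sum the tail bound of Ref. [14], Theorem 3.4).

For a Poisson variable, $\delta=[m(m-1)\lambda-1]e^{(m-1)\lambda}$. By Eq. (13), $f>0$ exactly when $\lambda>\lambda_c$. Hence (a) gives $\lambda_c=1/[m(m-1)]$ and $\rho^*=1/m^2$.

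To find the correction we integrate Eq. (6):

$$\frac{\langle N_l\rangle}{m^{l-1}}-\lambda_c=\int_{\lambda_c}^\infty P(X_l=0)\,d\lambda-\int_0^{\lambda_c}P(X_l>0)\,d\lambda. \tag{14}$$

By Eq. (11) and (d), the second integral is at most $\lambda_c\phi_l(\lambda_c)/l=O(l^{-3})$.

By (c), $\phi_l(\lambda_c+c'/l^2)\le3$ for a small constant $c'>0$ and all large $l$. Convexity and (d) then give $\phi_l\le1/2$ up to $\lambda_c+c'/(12l^2)$. So the first integral is at least $c'/(24l^2)$.

For the upper bound, fix $0<\eta<1$ and let $\lambda=\lambda_c+\epsilon$ with $\epsilon=l^{-2+\eta}$. Passing from $\lambda_c$ to $\lambda$ multiplies the probability of each positive value of $\xi_0$ by at least $e^{-\epsilon}(1+\epsilon/\lambda_c)$. This factor exceeds $1+\epsilon/2$ for large $l$, since $\lambda_c\le1/2$. Thus $\xi_0$ stochastically dominates the law in (b) that is built from the critical Poisson law with $\pi=\pi_c(1+\epsilon/2)$. It follows that $f\ge e^{-o(l)}$.

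Eq. (9) gives $\operatorname{Var}X_l\le\lambda m^{l-1}$, while $\phi_l\ge m^{l-1}f$. By Chebyshev's inequality, $P(X_l(\lambda)=0)$ is exponentially small in $l$. By Eq. (7), so is the part of the first integral beyond $\lambda_c+\epsilon$. That integral is therefore $O(l^{-2+\eta})$ for every $\eta$, which proves Eq. (1).

**Large capacity.** The upper bound in Eq. (2) is trivial. For the lower bound put $\omega=32m^2$ and recall that $\beta=b/(m-1)$. If $\beta<2\omega$, then $b<64m^3$ and there is nothing to prove. Otherwise we show that $\lambda=a+\beta-\omega$ satisfies $\lambda\le\lambda_c$. This gives $\rho^*\ge b-1-\omega$, which is enough.

Let $W_v=X_v-\beta$. Then $W_u=\max(Y_u-a-\beta,-\beta)$ at a leaf, and $W_v=\max(\sum_wW_w,-\beta)$ elsewhere. Let $U_v\le W_v$ be the sum of $Y_u-a-\beta$ over the leaves below $v$. For the root of a subtree with $n$ levels, set

$$x_n=\langle e^{4mW/\beta}\rangle,\qquad z_n=\langle e^{4mU/\beta}\rangle,\qquad\epsilon_n=P(U<-\beta).$$

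Then $z_n=z_{n-1}^m\le x_n$, $\;x_1\le z_1+\epsilon_1$, and $x_n\le x_{n-1}^m+e^{-4m}\epsilon_n$.

Write $\tau_n=m^{n-1}\omega/\beta$, and let $n_0$ be the last $n$ with $\tau_n\le1/2$. Since $\lambda\le m\beta$ and $4m\le\beta$, we have $\ln z_1\le(16m^3-4m\omega)/\beta$. Hence $z_n\le e^{-2m\tau_n}$.

The variable $U$ is a shifted Poisson variable with mean $-\beta\tau_n$ and variance at most $m\beta^2\tau_n/\omega$. For $n\le n_0$, the Poisson lower tail bound gives

$$\epsilon_n\le e^{-\omega/(8m\tau_n)}\le2(8m\tau_n/\omega)^2\le\tau_n^2/32.$$

As long as $x_{n-1}\le1$, we have $x_n-z_n\le m(x_{n-1}-z_{n-1})+\epsilon_n$. By induction,

$$x_n\le z_n+\sum_{j\le n}m^{n-j}\epsilon_j\le e^{-2m\tau_n}+\tau_n/32\le1\qquad(n\le n_0). \tag{15}$$

Since $\tau_{n_0}>1/(2m)$, this gives $x_{n_0}\le1/2$, and the recursion preserves that bound afterwards. Jensen's inequality now yields $\phi_n(\lambda)\le\beta$ for all $n$. This completes the proof of (i).

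## IV. The Optimal Order with Biased Hopping

Let $p_1>p_2$, and write $r=p_2/p_1<1$. The most probable path is now unique, and the overflow along it behaves like a queue. A queue that receives a total of $M$ particles early on has length about $M-bd$ at step $d$. Its lengths add up to about $M^2/2b$, and they form the input of the queue at intensity $\lambda/r$. Dividing the intensity by $r$ should therefore square the total input. We now make this precise.

### The queue along the most probable path

Label the sites of this path $v_1,v_2,\dots$ from the leaf upward, and continue it indefinitely. Let $X_d$ be the overflow of $v_d$; it has the law of $X_d(\lambda)$. Then

$$X_1=J_1=(Y-a)^+,\qquad X_{d+1}=(X_d+J_{d+1}-b)^+. \tag{16}$$

Here $Y$ is Poisson with mean $\lambda$, and $J_{d+1}$ is the sum of the overflows of the $m-1$ side branches of $v_{d+1}$. These have the laws of $X_d(r_i\lambda)$, $2\le i\le m$. All side overflows are independent of each other and of $Y$.

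Put $Z_d=J_1+\dots+J_d$, $Z=Z_\infty$ and $M=M(\lambda)=\langle Z\rangle$. Let $S$ be the last $d$ with $J_d>0$, with $S=1$ if there is none. The Appendix shows that these quantities are finite. From Eq. (16),

$$Z_d-b(d-1)\le X_d\le\big[Z-b(d-S)^+\big]^+. \tag{17}$$

Sum the lower bound over $d\ge S$, where it is positive, and the upper bound over all $d$. Comparison with integrals gives the first of the two inequalities

$$\Big|\sum_dX_d-\frac{Z^2}{2b}\Big|\le SZ,\qquad\sum_d\psi(X_d)\le Z\,\psi(Z). \tag{18}$$

The second holds for any nondecreasing $\psi$ with $\psi(0)=0$. Indeed, each overflowing site after $v_1$ retains $b$ particles, and the last overflowing site passes on at least one. So at most $Z$ of the $X_d$ are nonzero.

We use the norm $\|V\|=\inf\{x>0:\langle e^{|V|/x}\rangle\le e\}$. It satisfies $\langle|V|\rangle\le\|V\|$ and $P(|V|\ge x)\le e^{1-x/\|V\|}$. Set $K(\lambda)=\|Z+S\|\geq1$ and $R=|Z-M|+S$. The Appendix proves

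$$M(\lambda r^{-j})\ge8b\Big(\frac{\lambda-b}{8b}\Big)^{2^j}\qquad(\lambda\ge9b,\ j\ge0), \tag{19}$$

$$K(\lambda_0)\le C,\qquad K(\lambda)\le C\,[\lambda+K(r\lambda)^2], \tag{20}$$

$$\|R\|\le CM^{9/10}\qquad\text{for all large }\lambda. \tag{21}$$

Here and below, $C$ denotes a constant depending only on $m$ and $b$, which may change from line to line. Constants written $c$ or hidden in $O(\cdot)$, and the meaning of "large", may also depend on the $p_i$.

By Eq. (19), $M$ grows faster than any power of $\lambda$. We write $x\doteq y$ for $x=y\,[1+O(1/\lambda)]$ as $\lambda\to\infty$. Eqs. (18) and (21) give $\sum_d\phi_d(\lambda)\doteq M^2/2b$. At intensity $\lambda/r$ the side branches have intensities $\theta_i\lambda$, where $\theta_i=p_i/p_2\le1$. Therefore

$$M(\lambda/r)\doteq\sum_{i=2}^m\frac{M(\theta_i\lambda)^2}{2b}. \tag{22}$$

### The queue does not empty early

Let $\Delta=M^{19/20}$, and let $E$ be the event that $X_d>0$ for all $d\le M/b-\Delta$. We claim that $P(E)\doteq1$. By Eq. (17), $X_d>0$ whenever $R\le\min(d,M-bd)$. We consider three ranges of $d$.

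For $d\le\lambda/2b$ we have $X_d\ge Y-bd$. All these overflows are positive when $Y>\lambda/2$, which fails with probability $O(1/\lambda)$.

For $\lambda/2b<d\le M/2b$, lower the intensity until the mean total input equals $2bd$. This is possible because $M$, being finite and convex, is continuous, and it can only decrease $X_d$. Eq. (21) at the lower intensity gives $P(X_d=0)\le\exp(1-cd^{1/10})$. The sum of these bounds is $O(1/\lambda)$.

For $M/2b<d\le M/b-\Delta$, all the overflows are positive when $R\le\Delta$. This fails with probability at most $\exp(1-cM^{1/20})$. The claim follows.

### The variance and the derivative of the total input

Define $\Gamma_t(\lambda)=\sum_d\Gamma_t[J_d]$. By Eq. (10) the series converges locally uniformly in $\lambda$. Eq. (9) shows that $M$ is continuously differentiable, with

$$\lambda M'(\lambda)=\Gamma_1(\lambda),\qquad\sigma^2(\lambda):=\operatorname{Var}Z=\int_0^1\Gamma_t(\lambda)\,dt.$$

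Also $\Gamma_t(\lambda)\ge\Gamma_t[J_1]\ge\lambda/2$ for large $\lambda$. We now show that, uniformly in $t$,

$$\sum_d\Gamma_t[X_d]\doteq\frac Mb\,\Gamma_t(\lambda). \tag{23}$$

First we discard the late terms. Let $G=\sum_{d>\Delta}J_d+\sum_{d>M/b+\Delta}X_d$. Keep these cutoffs fixed, and raise the intensity to $\tilde\lambda=\lambda(1+M^{-2})$. Convexity and Eq. (22) give $M(\tilde\lambda)=M+O(1)$. At intensity $\tilde\lambda$, Eqs. (17) and (18) show that $G\le2Z^2$, and that $G=0$ unless $R\ge\Delta-O(1)$. Hence $M^2\langle G\rangle_{\tilde\lambda}\to0$ by Eq. (21). Applying Eq. (10) term by term with $\epsilon=M^{-2}$, we get

$$\sum_{d>\Delta}\Gamma_t[J_d]+\sum_{d>M/b+\Delta}\Gamma_t[X_d]=o(1).$$

Next, $D_uX_d\le D_uZ_d$, so $\Gamma_t[X_d]\le\Gamma_t(\lambda)$ for every $d$. On the event $E$ we have $D_uX_d=D_uZ_d$ for $d\le M/b-\Delta$, because an extra particle passes through every overflowing site. Both $D_uZ_d$ and the indicator of $E$ are increasing. Apply Harris's inequality [16] to the independent Poisson variables that make up $Y$ and $Y^t$. For $\Delta\le d\le M/b-\Delta$ it gives

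$$\Gamma_t[X_d]\ge P(E)^2\,\Gamma_t[Z_d]\ge P(E)^2\,[\Gamma_t(\lambda)-o(1)].$$

Since $\Delta/M=O(1/\lambda)$ and $\Gamma_t(\lambda)\ge\lambda/2$, these bounds prove Eq. (23).

Summing over the side branches at intensity $\lambda/r$, where $J_1$ contributes only $O(\lambda)$, we obtain

$$\Gamma_t(\lambda/r)\doteq\sum_{i=2}^m\frac{M(\theta_i\lambda)}b\,\Gamma_t(\theta_i\lambda). \tag{24}$$

### Solution of the recursions

Only the terms with $\theta_i=1$ matter. To see this, let $g=\lambda M'/M$, which is at least $1$ by convexity. Dividing Eq. (24) at $t=1$ by Eq. (22) gives $g(\lambda/r)\ge\frac32\min_ig(\theta_i\lambda)$ for large $\lambda$. Thus, for large $x$, the quantity $\inf_{\lambda\ge x}g(\lambda)$ gains a factor of at least $3/2$ when $x$ is divided by $r_m$. So $g$ grows at least like a positive power of $\lambda$.

It follows that $M(\theta\lambda)/M(\lambda)=O(1/\lambda)$ for each fixed $\theta<1$. We also have $\Gamma_t(\theta\lambda)\le\Gamma_t(\lambda)$. If $\nu$ is the number of branches with probability $p_2$, Eqs. (22) and (24) therefore reduce to

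$$M(\lambda/r)\doteq\frac{\nu}{2b}M(\lambda)^2,\qquad\frac{\Gamma_t(\lambda/r)}{M(\lambda/r)}\doteq2\,\frac{\Gamma_t(\lambda)}{M(\lambda)}. \tag{25}$$

The relative errors are summable along the sequence $\lambda r^{-j}$. Hence the three sequences

$$2^{-j}\ln M(\lambda r^{-j}),\qquad2^{-j}g(\lambda r^{-j}),\qquad2^{-j}\,\frac{\sigma^2(\lambda r^{-j})}{M(\lambda r^{-j})}$$

converge locally uniformly on $\lambda>0$, and the last two limits are positive. Call the first limit $\Psi(\lambda)$ and the third $\Xi(\lambda)$. The second sequence is the derivative of the first with respect to $\ln\lambda$, so its limit is $\lambda\Psi'(\lambda)$. Moreover,

$$\ln M=\Psi+O(1),\qquad g\doteq\lambda\Psi',\qquad\sigma^2\doteq M\,\Xi. \tag{26}$$

Each of $\Psi$, $\lambda\Psi'$ and $\Xi$ is continuous and doubles when $\lambda$ is divided by $r$. Since $\Psi$ is strictly increasing, it too is positive. Each function is therefore $\lambda^{1/\gamma}$ times a positive continuous periodic function of $\ln\lambda$. In particular, $g$ is of order $\ln M$ and $\sigma^2$ is of order $M\ln M$.

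The variable $(Z-M)/\sigma$ is asymptotically standard normal as $\lambda\to\infty$. We check Lindeberg's condition for its independent summands. The term $J_1$ has variance at most $\lambda=o(\sigma^2)$. Let $Z_-$ and $M_-$ refer to intensity $r\lambda$. Eq. (25) gives $M_-=O(\sqrt M)=o(\sigma)$. Every side overflow has mean at most $M_-$. For large $\lambda$, it can therefore deviate from its mean by a fixed multiple of $\sigma$ only by exceeding $2M_-$. By monotonicity and Eq. (18), such deviations contribute at most

$$(m-1)\,\big\langle Z_-^3\,\mathbf 1\{Z_->2M_-\}\big\rangle$$

to the total variance. This tends to zero by Eq. (21), so Lindeberg's condition holds.

### The number of particles

Define $\lambda_l$ by $M(\lambda_l)=bl$, and set

$$c_l=\lambda_lp_1^{1-l},\qquad w_l=\frac{\sigma(\lambda_l)}{\lambda_lM'(\lambda_l)}.$$

By Eq. (26), $w_l$ is of order $(l\ln l)^{-1/2}$. Fix a real $x$ and take $\lambda=\lambda_l(1+xw_l)$. Eq. (26) shows that $g\sim g(\lambda_l)$ uniformly between $\lambda_l$ and $\lambda$. Integrating, we find

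$$M(\lambda)=bl+[x+o(1)]\,\sigma(\lambda_l),\qquad\sigma(\lambda)\sim\sigma(\lambda_l).$$

With probability tending to one, both $E$ and $S\le\Delta$ occur. The queue then receives all its input before it first empties, so $X_l=[Z-b(l-1)]^+$. By Eq. (6) and the normal limit for $Z$,

$$P\big(T_l\le c_l(1+xw_l)\big)=P\big(Z>b(l-1)\big)+o(1)\longrightarrow\frac1{\sqrt{2\pi}}\int_{-\infty}^xe^{-y^2/2}\,dy. \tag{27}$$

It remains to evaluate $c_l$ and $w_l$. Let $\Lambda$ be the inverse function of $\Psi$, so that $\Lambda(2y)=2^\gamma\Lambda(y)$. Define

$$A(x)=p_12^{-\gamma x}\Lambda(2^x),\qquad B(x)=\frac{\sqrt{\Psi(\lambda)\,\Xi(\lambda)/b}}{\lambda\Psi'(\lambda)}\bigg|_{\lambda=\Lambda(2^x)}. \tag{28}$$

Both functions are positive and continuous, with period one. Eq. (26) gives $\Psi(\lambda_l)=\ln l+O(1)$. Hence $\lambda_l\sim\Lambda(\ln l)$ and $w_l\sim B(\log_2\ln l)/\sqrt{l\ln l}$. Together with the remarks after Eq. (7), this proves Eqs. (3) and (4).

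Finally we show that the oscillation is present for strong bias. Put $L=\ln(1/r)$. For small $r$, Eq. (19) gives $\Psi(r^{-3/2})\ge\frac32L-C$. Let $K_j=\max\{K(\lambda_0r^{-j}),r^{-j}\}$. Eq. (20) gives $K_1\le C/r$ and $K_{j+1}\le CK_j^2$ for $j\ge1$. Since $M\le K$, it follows that $\Psi(\lambda_0/r)\le L+C$.

If $A$ were constant, $\Psi$ would be a multiple of $\lambda^{1/\gamma}$, and we would have

$$\sqrt2\,\lambda_0^{-(\ln2)/L}=\frac{\Psi(r^{-3/2})}{\Psi(\lambda_0/r)}\ge\frac{\frac32L-C}{L+C}.$$

This is false for large $L$, because $\sqrt2<3/2$. The proof of (ii) is complete.

## V. Consequences for Digital Search Trees

Take $n$ independent keys, each an infinite string of independent digits with probabilities $p_i$. Let $h_n$ be the least number of levels of a DST over all $n!$ insertion orders. The height of a digital tree has previously been minimized by giving each item a choice among several strings [17]. Here the strings are fixed, as is the search procedure. By Section II, $h_n\le l$ exactly when $n<N_l$, with $a=b$.

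**Unbiased digits.** Let $b=1$. A perfectly balanced tree with $n$ nodes has $h_0=\lfloor\log_m[(m-1)n]\rfloor+1$ levels, so $h_n\ge h_0$. We claim that

$$P(h_n\le h_0+1)=1-O(1/\ln^2n). \tag{29}$$

In terms of the DDLA variables, for which $a=0$, the event $h_n>h$ is the event $N_{h+1}\le n$. At time $\lambda_cm^{h_0+1}=m^{h_0}/(m-1)>n$, at least $n$ particles have been generated with probability at least $1/2$, independently of the itineraries. Thus $P(h_n>h_0+1)\le2P(X_{h_0+2}(\lambda_c)>0)$, and result (d) of Section III gives Eq. (29).

Conversely, $N_{h_0+1}\sim m^{h_0-1}/(m-1)$ in probability. So $h_n=h_0+1$ with probability tending to one whenever the fractional part of $\log_m[(m-1)n]$ is bounded below by a positive constant. The best order then costs exactly one level. For comparison, a binary DST built in random order costs about $\sqrt{2\log_2n}$ levels [4,7].

For general $b$, the proof of Eq. (2) applies also to $a=b$. A DST of prescribed large height can therefore be filled, in a suitable order, to a fraction $1-O(1/b)$ of its capacity.

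**Biased digits.** Let $p_1>p_2$, with any fixed $b$. Section IV gives $N_l/c_l\to1$ in probability and $c_{l+1}/c_l\to1/p_1$. Let $l(n)$ minimize $|\ln(c_l/n)|$. With probability tending to one, $N_{l(n)-1}\le n<N_{l(n)+1}$. Hence $h_n$ is concentrated on the two values $l(n)$ and $l(n)+1$. Inverting Eq. (3) gives

$$l(n)=\log_{1/p_1}n-\log_2(p_1/p_2)\,\log_{1/p_1}\ln\ln n+O(1). \tag{30}$$

In random order, the first $l$ sites of the most probable path fill after $b\sum_{j<l}p_1^{-j}=O(p_1^{-l})$ keys on average. The height is then at least $\log_{1/p_1}n-O(1)$ in probability. So the number of levels saved by reordering tends to infinity in the biased case too.

## VI. Conclusions

We have determined how much the order of release can add to the yield of DDLA on a Cayley tree. Without bias it turns a vanishing density into a positive one, equal to $1/4$ in the original binary model. With a single preferred branch the density remains exponentially small, and the optimal yield exceeds $p_1^{-l}$ by a power of $\ln l$ whose exponent does not depend on the site capacity. Several questions remain open.

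*The oscillation for weak bias:* The functions $A$ and $B$ are defined by rapidly convergent limits, but we have no closed form for them. We have proved that $A$ is not constant only for strong bias. Does this hold whenever $p_1>p_2$?

*Exact densities for larger capacity:* Is there a formula for $\rho^*$ when $b\ge2$?

*Limited foresight:* Our orders use all the itineraries at once. If only a limited number of particles can be held back at a time, how large must that number be to produce a positive density?

## Appendix: Growth and Concentration of the Total Input

We prove Eqs. (19)–(21).

**One step.** For $\lambda\le\lambda_0$, Eq. (12) gives $\langle(4m)^Z\rangle\le e^m$ and $P(S>d)\le2m\,2^{-d}$. Hence $K(\lambda_0)\le C$.

Now suppose that $K_-=K(r\lambda)$ is finite, and let the subscript $-$ refer to intensity $r\lambda$. Each side branch has intensity at most $r\lambda$. By monotonicity and Eq. (18),

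$$M\le\lambda+(m-1)\langle Z_-^2\rangle\le\lambda+CK_-^2. \tag{A1}$$

For a nonnegative variable $X$ and real $\theta$,

$$\ln\langle e^{\theta(X-\langle X\rangle)}\rangle\le\langle e^{\theta X}-1-\theta X\rangle\le\tfrac12\theta^2\langle X^2e^{|\theta|X}\rangle.$$

Sum this over all side overflows. For $|\theta|\le1/(2K_-)$, Eq. (18) bounds the sum by

$$\tfrac12(m-1)\theta^2\langle Z_-^3e^{|\theta|Z_-}\rangle\le C\theta^2K_-^3.$$

Taking $\theta$ to be a small positive or negative multiple of $K_-^{-3/2}$, we find that the centered sum of the side overflows has norm at most $CK_-^{3/2}$. Since $J_1$ differs from a Poisson variable by at most $b$, we also have $\|J_1-\langle J_1\rangle\|\le C(1+\sqrt\lambda)$.

By Eq. (17), $X_d(r\lambda)>0$ requires $S_-+Z_->d$. For integers $x\ge1$, therefore,

$$P(S>x)\le(m-1)\sum_{d\ge x}e^{1-d/K_-}\le CK_-e^{-x/K_-}.$$

Thus $\|S\|\le CK_-\ln(2K_-)\le CK_-^{3/2}$. Collecting these bounds gives

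$$\|R\|\le C\big(\sqrt\lambda+K_-^{3/2}\big),\qquad K(\lambda)\le M+\|R\|. \tag{A2}$$

Eqs. (A1) and (A2) imply Eq. (20). By iteration, $K$ is finite at every intensity.

**Growth.** Let $H(\lambda)=\sup_d\phi_d(\lambda)$, so that $\lambda-b\le H(\lambda)\le M(\lambda)$. Suppose that $h=\phi_d(r\lambda)\ge4b$. By Eq. (16), $\phi_{d+i}(r\lambda)\ge h/2$ for $0\le i\le h/2b$. At intensity $\lambda$, the queue therefore has at least $h/2b$ consecutive steps with mean input at least $h/2$. Each step raises its mean length by at least $h/2-b\ge h/4$. Hence

$$H(\lambda)\ge H(r\lambda)^2/8b\qquad\text{whenever }H(r\lambda)>4b.$$

Iteration gives Eq. (19).

**Concentration.** Call $\lambda$ *good* if $M(\lambda)\ge K(r\lambda)^{5/3}$. Let $\bar\lambda\ge17b$ be a sufficiently large constant, and suppose that $\lambda\ge\bar\lambda$ is good. Since $M\ge\lambda-b$, Eq. (A2) gives $\|R\|\le CM^{9/10}$ and $K(\lambda)\le2M$. By Eq. (18),

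$$M(\lambda/r)\ge\sum_d\phi_d(\lambda)\ge\frac{M^2}{2b}-\langle SZ\rangle\ge\frac{M^2}{2b}-CM^{19/10}\ge(2M)^{5/3}.$$

So $\lambda/r$ is good as well.

Suppose instead that $\lambda\ge\bar\lambda$ is not good. Then Eq. (A2) gives $K(\lambda)\le CK(r\lambda)^{5/3}$. Choose $j$ with $\bar\lambda\le\lambda r^j<\bar\lambda/r$. By the previous paragraph, none of $\lambda,\lambda r,\dots,\lambda r^j$ is good. Iterating, we obtain $\ln K(\lambda)=O((5/3)^j)$. But Eq. (19) gives $\ln K(\lambda)\ge\ln M(\lambda)\ge2^j\ln2$, so $j$ is bounded. Every sufficiently large $\lambda$ is therefore good, which proves Eq. (21).
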